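\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newcommand{\tb}{\mathbf t}
\newcommand{\ab}{\mathbf a}
\newcommand{\E}{\operatorname{E}}
\newcommand{\Prob}{\operatorname{P}}
\newcommand{\one}{\mathbf 1}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\begin{document}
\title{Sharp selection boundaries for sparse nonparametric models\\ under optimal design}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
An unknown function $f$ on $[0,1]^d$ is a sum of at most $K\sim\binom ds^{1-\beta}$ orthogonal components, each depending on at most $s$ variables and having $L_2$-norm at least $r$. In Gaussian white noise of intensity $n^{-1/2}$, the components can be identified only if $r$ exceeds a nonparametric testing rate. We show that the rate becomes parametric, up to logarithms, if one may choose the $n$ points at which $f$ is observed with Gaussian errors.

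Let $s$ and $\beta\in(0,1)$ be fixed, let $d\to\infty$, and let $K$ be at most a small power of $n$. The components lie in a H\"older ball of any smoothness $\sigma>0$ or in a Sobolev ball with $\sigma>s/2$; put $\kappa=s/(2\sigma+s)$ or $\kappa=s/(2\sigma)$, respectively. Over all randomized designs drawn in advance, the sharp boundary for exact recovery of the inclusion-maximal components is $nr^2=\kappa^2\log K\log^2n$. All components can be recovered at a constant multiple of this level. Over all sequential designs, the sharp boundary for additive models ($s=1$) is $nr^2=\sqrt{2/(\pi e)}\,\kappa\log K\log n$; for $s\ge2$ we prove the corresponding lower bound. The procedures do not use $\beta$ or $r$. For every $s$, we also find the limiting minimax type II error, at vanishing level, for detecting a single component under both kinds of design.

\smallskip
\noindent\textit{2020MSC}: Primary: 62G08, 62K05. Secondary: 62G10, 62L05.
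\end{abstract}

\section{Introduction}

A basic task in the study of a function of many variables is to find out which variables, and which interactions between them, it contains. For a function observed in Gaussian white noise of intensity $n^{-1/2}$, Stepanova and Turcicova (2024) determined how large the terms of a sparse functional ANOVA expansion must be for this task to be feasible. For Sobolev components of smoothness $\sigma$ and order at most $s$, with $s$ fixed and $\log d=o(\log n)$, the critical squared $L_2$-norm is of order
\begin{equation}\label{wn}
\bigl(\sqrt{\log d}\,/n\bigr)^{4\sigma/(4\sigma+s)}.
\end{equation}
White noise describes $n$ observations spread evenly over the cube. In screening experiments and in the sensitivity analysis of simulators, however, the experimenter decides where to observe. We ask what the selection boundary is when the design is optimized together with the selector.

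The observations are
\begin{equation}\label{model}
Y_i=f(\tb_i)+\xi_i,\qquad \tb_i\in[0,1]^d,\quad i=1,\dots,n,
\end{equation}
where the $\xi_i$ are iid standard normal. Let $\omega$ be a random element independent of the errors. A design is \emph{one-stage} if every $\tb_i$ is a function of $\omega$. It is \emph{sequential} if $\tb_i$ is a function of $(\omega,Y_1,\dots,Y_{i-1})$. In both cases the budget $n$ is nonrandom.

\subsection{Sparsity conditions}

Let $S$ be an unknown family of subsets $u\subseteq\{1,\dots,d\}$ with $1\le|u|\le s$, called the \emph{active} sets. We assume that
\begin{equation}\label{anova}
f(\tb)=\sum_{u\in S}f_u(\tb_u),\qquad \int_0^1f_u(\tb_u)\,dt_j=0\quad(j\in u),\qquad |S|\le K,
\end{equation}
where $\tb_u=(t_j)_{j\in u}$, and we put $f_u=0$ for $u\notin S$. The integer $K$ satisfies $K\sim\binom ds^{1-\beta}$ for an unknown $\beta\in(0,1)$. This is the total number of active terms in the model of Stepanova and Turcicova (2024).

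Let $S^*$ consist of the sets in $S$ that are maximal under inclusion. This family gives the most economical way of writing $f$ as a sum of functions of few variables, and it determines the relevant variables. In additive models, and whenever all active sets have the same size, $S^*=S$. In hierarchical models $S^*$ determines $S$.

\subsection{Regularity conditions}

For $k\le s$, let $\mathcal B_k$ be the set of continuous periodic functions on $[0,1]^k$ that integrate to zero in each argument and satisfy one of the following conditions, the same for all $k$.
\begin{itemize}
\item[(S)] The coefficients $\theta_\ell$ in the real trigonometric basis $(\phi_\ell)$ obey $\sum_\ell(2\pi|\ell|)^{2\sigma}\theta_\ell^2\le1$, where $\sigma>s/2$. In this case put $\bar\sigma=\sigma-s/2$.
\item[(H)] The function lies in the unit ball of the H\"older space $C^\sigma$ on the torus, where $\sigma>0$. In this case put $\bar\sigma=\sigma$.
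\end{itemize}
The balls in (S) are those of Stepanova and Turcicova (2024); the restriction $\sigma>s/2$ makes point evaluation continuous. Define
\[
\kappa=\frac{s}{2\bar\sigma+s}\in(0,1),\qquad N=n^\kappa .
\]

Let $V_m$ be the tensor product de la Vall\'ee Poussin operator. It multiplies $\theta_\ell$ by a number in $[0,1]$, equal to $1$ if $|\ell|_\infty\le m$ and to $0$ if $|\ell|_\infty\ge2m$. The Cauchy--Schwarz inequality in case (S) and Jackson's theorem in case (H) give
\begin{equation}\label{approx}
\|g-V_mg\|_\infty\le Cm^{-\bar\sigma},\qquad g\in\mathcal B_k .
\end{equation}
Hence $\|g\|_\infty\le C(m^{s/2}\|g\|_2+m^{-\bar\sigma})$. Taking $m=1$ shows that $\mathcal B_k$ is uniformly bounded. Taking $m=\lceil N^{1/s}\rceil$ shows that
\begin{equation}\label{sup}
\|g\|_\infty^2\le CNr^2\qquad\text{if } g\in\mathcal B_k\text{ and } \|g\|_2=r\ge n^{-1/2}.
\end{equation}

\subsection{Problem statement}

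Let $\mathcal F(r)$ be the class of functions (\ref{anova}) with $f_u\in\mathcal B_{|u|}$ and $\|f_u\|_2\ge r$ for all $u\in S$. A \emph{procedure} is a design together with a selector $\hat S$, a family of sets computed from $\omega$ and the data. Its maximum Hamming risks are
\[
\mathcal R=\sup_{f\in\mathcal F(r)}\E_f|\hat S\,\triangle\,S|,\qquad
\mathcal R^*=\sup_{f\in\mathcal F(r)}\E_f|\hat S\,\triangle\,S^*|,
\]
where the expectation includes $\omega$. Recovery is \emph{exact} if the risk tends to zero. Limits are taken as $n\to\infty$. In Theorems 1--4 we assume that $s,\sigma,\beta$ are fixed, that $d=d_n\to\infty$, and that
\begin{equation}\label{A}
\limsup\frac{\log K}{\log n}<\frac{1-\kappa}{4}.
\end{equation}
Condition (\ref{A}) holds whenever $\log d=o(\log n)$, and it allows $d$ to be any fixed power of $n$ if $\beta$ is close enough to one. It implies $\log d=O(\log n)$.

Throughout, $\delta>0$ is a small fixed tuning constant. The constants $C$ depend only on $s$ and $\sigma$, whereas $c>0$ and the terms $O(\cdot)$ and $o(\cdot)$ may also depend on $\delta$ and on the sequence $(d,K,r)$. A probability is \emph{negligible} if it is $O(n^{-D})$ for every $D$, uniformly in $f$. An event is \emph{overwhelmingly likely} if its complement has negligible probability. We write $\varphi$ for the standard normal density.

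\subsection{Summary of the main results}

Put
\[
L_1=\frac{nr^2}{\log^2N},\qquad L_2=\frac{\lambda\, nr^2}{\log N},\qquad
\lambda=\frac1{2\varphi(1)}=\sqrt{\frac{\pi e}{2}} .
\]
We show that $e^{-L_1}$ and $e^{-L_2}$ are, to first order in the exponent, the smallest attainable probabilities of overlooking a single component with a one-stage and with a sequential design. Under the assumptions of Section 1.3 this leads to the following results.

\emph{One-stage designs} (Theorems \ref{T1} and \ref{T3}). For every $s$, the sharp boundary for exact recovery of $S^*$ is $L_1=\log K$, that is,
\begin{equation}\label{b1}
r^2=\kappa^2(1-\beta)\log\binom ds\,\frac{\log^2n}{n}.
\end{equation}
Exact recovery of $S$ is impossible below (\ref{b1}) and possible above a multiple of it that depends only on $s$.

\emph{Sequential designs} (Theorems \ref{T2} and \ref{T4}). For $s=1$, the sharp boundary is $L_2=\log K$, that is,
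\begin{equation}\label{b2}
r^2=\sqrt{\frac{2}{\pi e}}\;\kappa(1-\beta)\log\binom ds\,\frac{\log n}{n}.
\end{equation}
For $s\ge2$, exact recovery is impossible below (\ref{b2}), so the sequential boundary is determined within a factor of order $\log n$.

Thus smoothness and interaction order, which govern the exponent in (\ref{wn}), affect only the constants in (\ref{b1}) and (\ref{b2}).

\subsection{Previous results}

Sharp selection boundaries in white noise were obtained for additive models by Ingster and Stepanova (2014) and Butucea and Stepanova (2017), and for interactions by Stepanova and Turcicova (2024, 2025). They rest on the minimax testing theory in Ingster and Suslina (2003). Comminges and Dalalyan (2012) and Wahl (2014) treat selection with iid covariates. Recovery of interactions from chosen point queries was studied by Tyagi and Vyb\'{\i}ral (2019), under pointwise rather than $L_2$ separation conditions.

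Two classical facts might suggest that design cannot help. Active sampling does not improve the rate of estimation over H\"older balls (Castro, Willett and Nowak (2005)), and the uniform design has maximin properties for lack-of-fit tests (Wiens (1991)). The gain found here comes from the combination of randomization and unequal replication.

Several of our ideas have precedents. Examining many random points roughly and a few points accurately is the work investment strategy of Levin (1987); see Goldreich (2017). Discarding unpromising points early is the principle of adaptive sensing (Haupt, Castro and Nowak (2011), Castro (2014)). The closest sequential problem is the search for a biased coin when the bias and the proportion of such coins are unknown, solved up to logarithmic factors by Jamieson, Haas and Recht (2016). Our contrasts are related to those of Liu and Owen (2006), and our priors are the sparse mixtures of Ingster (1997) and Donoho and Jin (2004). Square-root boundaries for Brownian motion go back to Breiman (1967) and Shepp (1967), and mixtures of likelihood ratios for boundary crossing to Robbins and Siegmund (1970). We are not aware of earlier sharp constants, or exact logarithmic orders, for nonparametric selection or detection with $L_2$ separation over all randomized designs.

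\section{Construction of designs and selectors}\label{construct}

The constructions rest on one observation. If $x_1,x_2,\dots$ are independent uniform points and $\Delta$ is small, then
\[
\sum_{q\ge1}\Prob\{g(x_q)^2\ge q\Delta\}\approx\|g\|_2^2/\Delta ,
\]
whatever the shape of $g$. We therefore replicate the $q$th point just enough to notice a squared value of $q\Delta$. By (\ref{sup}), about $N$ points suffice. A test of fixed sample size costs about $2\log q/(q\Delta)$ observations, and a sequential test costs $O(1/(q\Delta))$ on average under the null. Summation over $q$ produces the factors $\log^2N$ and $\log N$. It remains to run these tests for all components at once, with no loss in the constant.

In this section we use only (\ref{A}) and $\log d=O(\log n)$.

\subsection{Pilot estimator}

Spend $\lceil n/\log n\rceil$ observations on iid uniform points. Put $K_0=n^{(1-\kappa)/4}$ and $m=\lceil(K_0\log n)^{1/\bar\sigma}\rceil$. For $1\le|u|\le s$, obtain $\tilde f_u$ from $V_mf_u$ by replacing each Fourier coefficient of $f_u$ whose index $\ell$ has support $u$ with the sample mean of $Y_i\phi_\ell(\tb_i)$. Set
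\[
\hat f_u=\tilde f_u\one\{\|\tilde f_u\|_\infty>1/K_0\},\qquad \hat f=\sum_u\hat f_u .
\]

\begin{lemma}\label{pilot}
It is overwhelmingly likely that $\hat f_u=0$ for all $u\notin S$ and $\sum_u\|\hat f_u-f_u\|_\infty\le n^{-c}$.
\end{lemma}

\begin{proof}
Since $\|f\|_\infty\le CK$, the variables $Y_i\phi_\ell(\tb_i)$ are sub-Gaussian with scale $CK$. There are polynomially many coefficients, so it is overwhelmingly likely that each is estimated within $Kn^{-1/2}\log^2n$. Using (\ref{approx}), (\ref{A}) and $K_0^{2+s/\bar\sigma}=n^{1/2}$, we then have, for large $n$,
\[
\max_u\|\tilde f_u-f_u\|_\infty\le Cm^sKn^{-1/2}\log^2n+Cm^{-\bar\sigma}\le1/K_0 .
\]
Thus all inactive terms are removed, and the total error is at most $2K/K_0\le n^{-c}$.
\end{proof}

In the rest of Section \ref{construct} and in Section \ref{upper}, we condition on a pilot sample with these properties. The exceptional samples contribute $o(1)$ to the risk, because the loss is at most $d^s$.

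\subsection{One-stage design}

Fix an integer $b\ge2$ with $(1-1/b)^s\ge1-\delta$. The design $\mathcal D(Q,\Delta)$ consists of $Q\ge2$ independent blocks. For $q=1,\dots,Q$ put
\[
z_q=(q-1+\delta)\Delta,\qquad \ell_q=\log q+\sqrt{\log n},\qquad n_q=\lceil2(1+2\delta)\ell_q/z_q\rceil .
\]
Block $q$ has $n_q$ runs, and
\begin{equation}\label{cost}
\sum_{q\le Q}n_q\le Q+\frac{1+2\delta}{\Delta}\Bigl\{\log^2Q+O\bigl(\sqrt{\log n}\,\log Q\bigr)\Bigr\}.
\end{equation}

We describe one block. It has a parameter $p\in(0,1]$, which equals $1$ in the \emph{basic version}. Draw iid uniform \emph{levels} $x_{j,a}\in[0,1]$ for $j\le d$ and $a\le b$. For every run $i$ and variable $j$, draw an independent label $I_{ij}$. It equals each of $1,\dots,b$ with probability $p/b$, and equals $0$ otherwise. Put $t_{ij}=x_{j,I_{ij}}$ if $I_{ij}\ne0$, and let $t_{ij}$ be a fresh uniform variable if $I_{ij}=0$.

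Let $|u|=k$, and let $\mathsf C$ be the $k$th tensor power of the centering projection in $\mathbb R^b$. For a function $g$ of $\tb_u$, define
\[
\mu(g)=b^{-k/2}\,\mathsf C\bigl(g((x_{j,a_j})_{j\in u})\bigr)_{\ab\in\{1,\dots,b\}^u},\qquad Z(g)=|\mu(g)|^2 .
\]
If $g$ integrates to zero in each argument, its values at distinct grid points are uncorrelated. Therefore
\begin{equation}\label{Z}
Z(g)\le\|g\|_\infty^2,\qquad \E Z(g)=(1-1/b)^k\|g\|_2^2\ge(1-\delta)\|g\|_2^2 .
\end{equation}
We estimate $\mu(f_u)$ by
\[
\hat\mu_{u,q}=\mu(\hat f_u)+\frac1{n_q}\sum_i\bigl(Y_i-\hat f(\tb_i)\bigr)\Psi_i,\qquad
\Psi_{i,\ab}=b^{-k/2}\prod_{j\in u}\frac{b\one\{I_{ij}=a_j\}-\one\{I_{ij}\ne0\}}{p}.
\]

In the \emph{extrapolated version}, the block is run $s$ times with the same levels, with $p=1/s,2/s,\dots,1$. Each time it has $C'_sn_q$ runs in place of $n_q$, where $C'_s=\lceil\sum_{i=1}^s\binom si^2(s/i)^s\rceil$. The estimate for $p=i/s$ receives the weight $(-1)^{i-1}\binom si$, and $\hat\mu_{u,q}$ is the weighted sum. The cost is multiplied by $C_s=sC'_s$.

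In either version, block $q$ raises an \emph{alarm} for $u$ if $n_q|\hat\mu_{u,q}|^2>2(1+\delta)\ell_q$. Let $H_u$ be the number of alarms, and put
\[
J=1+\bigl\lfloor4s\log d/\sqrt{\log n}\bigr\rfloor,\qquad \hat S_0=\{u:H_u\ge J\}.
\]

\begin{lemma}\label{blocks}
Let $Q\le n$ and $Q\Delta\le n^{-c}$. For large $n$, the basic version has the following properties.
\begin{itemize}
\item[(a)] If $u$ is contained in no active set, then $\Prob(H_u\ge J)\le\exp(-J\sqrt{\log n}/2)\le d^{-2s}$.
\item[(b)] If $u\in S^*$, then $\Prob(H_u<J)\le\delta^{1-J}\exp\{\delta-(1-2\delta)\E\min(Z(f_u)/\Delta,Q)\}$.
\end{itemize}
For the extrapolated version, (a) holds for all $u\notin S$ and (b) holds for all $u\in S$.
\end{lemma}

\begin{proof}
Fix a block and condition on its levels. Write $e_v=f_v-\hat f_v$, which vanishes for $v\notin S$. We compute $\E[e_v(\tb_i)\Psi_i]$ one coordinate at a time. A coordinate in $u\setminus v$ gives the factor zero. A coordinate $j\in u\cap v$ evaluates $e_v$ at $x_{j,a_j}$ and subtracts the average over the levels. A coordinate in $v\setminus u$ gives $p$ times the average over the levels, since $e_v$ integrates to zero.

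Consequently, $\E[(f-\hat f)(\tb_i)\Psi_i]$ is a polynomial in $p$ of degree at most $s-1$. Its constant term is $\mu(e_u)$, and its other terms come from active sets $v\supsetneq u$. These terms are absent in cases (a) and (b) of the basic version. In the extrapolated version they cancel, because the weights evaluate any such polynomial at zero. In all cases under consideration, $\hat\mu_{u,q}$ is thus unbiased for $\mu(f_u)$.

The vectors $\Psi_i$ are bounded, $\E\Psi_i\Psi_i^\top=p^{-k}\mathsf C$, and $n_q\ge n^c$. Write
\[
\sqrt{n_q}\,\{\hat\mu_{u,q}-\mu(f_u)\}=\zeta+\zeta',
\]
where $\zeta$ collects the terms with $\xi_i$. Given the labels, $\zeta$ is a centered Gaussian vector of dimension at most $b^s$. By Hoeffding's inequality and $\|f-\hat f\|_\infty\le n^{-c}$, it is overwhelmingly likely that its covariance has norm at most $1+o(1)$ and that $|\zeta'|=o(1)$. The choice of $C'_s$ ensures this for the extrapolated version as well.

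Since $\sqrt{\log n}\le\ell_q\le2\log n$, two conclusions follow for large $n$, uniformly in $q$. If $f_u=0$, an alarm has probability at most $e^{-\ell_q}$. If $Z(f_u)\ge z_q$, it has conditional probability at least $1-\delta$.

The blocks are independent. For (a), we obtain
\[
\Prob(H_u\ge J)\le\Bigl(\sum_qe^{-\ell_q}\Bigr)^J\le\bigl(e^{-\sqrt{\log n}}\log(eQ)\bigr)^J .
\]
For (b), we have $\Prob(H_u<J)\le\delta^{1-J}\E\delta^{H_u}\le\delta^{1-J}\exp\{-(1-\delta)\E H_u\}$, where
\[
\frac{\E H_u}{1-\delta}\ge\sum_{q\le Q}\Prob\{Z(f_u)\ge z_q\}\ge\int_\delta^{Q}\Prob\{Z(f_u)\ge x\Delta\}\,dx\ge\E\min(Z(f_u)/\Delta,Q)-\delta .\qedhere
\]
\end{proof}

\subsection{Sequential design for additive models}

The rule is to continue sampling at a level while its $z$-score exceeds, in absolute value, a threshold slightly above one. The next lemma measures the efficiency of this rule. Let $B$ be a standard Brownian motion. For $1<z_-<z_+$ and $\rho>1$, define
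\[
\tau=\min\{t\in\{1,\rho,\rho^2,\dots\}:|B(t)|\le z_-\sqrt t\},\qquad
T=\inf\{t>0:|1+B(t)|\le z_+\sqrt t\}.
\]

\begin{lemma}\label{BM}
For every $\theta\ne0$,
\begin{equation}\label{inv}
\Prob\{|B(t)+\theta t|>z_+\sqrt t\ \text{ for all }t\ge1\}=\Prob(T>\theta^{-2}).
\end{equation}
The constants $z_-,z_+,\rho$ can be chosen so that $\E\tau$ and $\E T$ are finite and
\begin{equation}\label{eff}
\frac{\log\rho}{\rho-1}\cdot\frac{\E T}{\E\tau}\ge(1-\delta)\lambda .
\end{equation}
\end{lemma}

\begin{proof}
Time inversion turns the event in (\ref{inv}) into $\{|\theta+B(t)|>z_+\sqrt t\text{ for all }t\le1\}$. Brownian scaling then gives (\ref{inv}).

Optional stopping yields $1+\E(T\wedge t)\ge z_+^2\E(T\wedge t)$, so $\E T<\infty$. By Wald's identities, $1+\E T=z_+^2\E T$. Hence $\E T=1/(z_+^2-1)$.

Now write $z=z_-$ and use $\E\{B(\tau\wedge t)^2-\tau\wedge t\}=0$, where $t$ is a power of $\rho$. The event $\{\tau=1\}$ contributes $-2z\varphi(z)\ge-2\varphi(1)$. On $\{\tau>t\}$ the integrand is at least $(z^2-1)t$.

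For the event $\{\tau=\rho^l\}$ with $l\ge1$, condition on the path up to time $\rho^{l-1}$. By symmetry, suppose that $B(\rho^{l-1})>z\rho^{(l-1)/2}$. Then $X=\rho^{-l/2}B(\rho^l)$ is normal with mean greater than $z/\sqrt\rho$ and variance $1-1/\rho$. The formula for the mean of a truncated normal variable gives
\[
\E\bigl(z-X\bigm||X|\le z\bigr)\le\E(z-X\mid X\le z)\le z-z/\sqrt\rho+\sqrt{1-1/\rho}=:\eta .
\]
Since $X^2\ge z^2-2z(z-X)$, the conditional mean of the integrand on this event is at least $(z^2-1-2z\eta)\rho^l$. Summing the contributions and letting $t\to\infty$, we find that for $\rho$ close to one,
\[
\E\tau\le1+\frac{2\varphi(1)}{z_-^2-1-2z_-\eta}.
\]
As $\rho\downarrow1$ and $z_+\downarrow z_-$, the lower limit of the left side of (\ref{eff}) is therefore at least $1/\{z_-^2-1+2\varphi(1)\}$. This tends to $\lambda$ as $z_-\downarrow1$.
\end{proof}

Let $s=1$ and fix constants as in Lemma \ref{BM}. Put
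\begin{gather*}
Q=\lceil N\log^2n\rceil,\qquad \Delta=(1+\delta)\frac{\rho-1}{\log\rho}\,\frac{\E\tau\,\log N}{n},\qquad R=\Bigl\lceil\frac{4\log\log n}{\log\rho}\Bigr\rceil,\\
Q_*=\lceil\log^{14}n\rceil,\qquad \Delta_*=\frac{\delta\log N}{8n}.
\end{gather*}
First run the pilot and the basic design $\mathcal D(Q_*,\Delta_*)$. The main part of the experiment consists of \emph{cohorts}, indexed by the integers $\nu$ with $\log^{13}n\le\rho^\nu\le Q$. In cohort $\nu$, every variable starts with its own list of $Q_\nu=\lceil\rho^{\nu+1}-\rho^\nu\rceil$ iid uniform levels. The cohort has stages $l=0,\dots,R$. Set
\[
w_\nu=\frac1{\rho^\nu\Delta},\qquad D_0=1,\qquad D_l=\rho^l-\rho^{l-1}\ \ (l\ge1),\qquad M_{\nu,l}=\bigl\lceil Q_\nu\Prob(\tau\ge\rho^l)+Q_\nu^{2/3}\bigr\rceil .
\]
Stage $l$ proceeds as follows.
\begin{enumerate}
\item A variable whose list is longer than $M_{\nu,l}$ \emph{overflows}, and its list is emptied.
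\item There are $M_{\nu,l}$ ordinary slots and $\lceil\log^4n\rceil$ reference slots, each of $\lceil w_\nu D_l\rceil$ runs. Independently for each variable $j$, assign the runs of the stage to the slots by a uniform random permutation. Each level $x$ on the list of $j$ takes one ordinary slot, in which $t_{ij}=x$. In all other slots, $t_{ij}$ is a fresh uniform variable.
\item For a level $x$ of variable $j$, let $\hat m_l(x)$ be the mean of $Y_i-\hat f(\tb_i)+\hat f_j(t_{ij})$ over its slot, minus the mean of the same quantity over the reference slots. Its score is
\[
\Gamma_l(x)=\rho^{-l/2}\sqrt{w_\nu}\sum_{i=0}^lD_i\hat m_i(x).
\]
The level stays on the list if $|\Gamma_l(x)|>(z_-+z_+)/2$.
\end{enumerate}
Select $j$ if $H_{\{j\}}\ge J$, or if $j$ overflows, or if $|\Gamma_R(x)|>\log n$ for one of its levels. The cohorts can be run side by side, so there are only $O(\log\log n)$ rounds of feedback.

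\begin{lemma}\label{couple}
Fix $j$. One can attach to its levels independent Brownian motions $B^x$, independent of the levels, such that it is overwhelmingly likely that all computed scores satisfy, uniformly,
\[
\Gamma_l(x)=\rho^{-l/2}\bigl\{B^x(\rho^l)+\sqrt{w_\nu}\,f_j(x)\rho^l\bigr\}+o(1).
\]
\end{lemma}

\begin{proof}
Consider one stage, condition on the past, and put $w=w_\nu D_l$. Note that $w\ge n^c$. The quantity being averaged is $f_j(t_{ij})+\xi_i+e_i$, where
\[
e_i=\sum_{j'\ne j}(f_{j'}-\hat f_{j'})(t_{ij'}),\qquad |e_i|\le n^{-c}.
\]
The vector $(e_i)$ is independent of the permutation used for $j$. By Hoeffding's (1963) inequality for sampling without replacement, it is overwhelmingly likely that its mean over every slot is within $n^{-c}w^{-1/2}\log n$ of its overall mean. The overall mean cancels in $\hat m_l(x)$.

In the reference slots, the variables $f_j(t_{ij})+\xi_i$ are independent, centered and sub-Gaussian. It is overwhelmingly likely that their mean is at most $w^{-1/2}/\log n$ in absolute value. Replacing $\lceil w\rceil$ by $w$ causes a smaller error. Thus
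\[
\hat m_l(x)=f_j(x)+w^{-1/2}\{\zeta_{x,l}+o(1)\},
\]
where $\zeta_{x,l}$ is the standardized sum of the $\xi_i$ in the slot of $x$. These variables are iid standard normal and independent of the past.

Supply independent standard normal variables for the pairs $(x,l)$ that are not sampled. Let $B^x$ be a Brownian motion with $B^x(\rho^l)=\sum_{i\le l}\sqrt{D_i}\,\zeta_{x,i}$. The claim follows from $\sum_{i\le l}\sqrt{D_i}=O(\rho^{l/2})$.
\end{proof}

\section{Main results}

The assumptions of Section 1.3 are in force, with either (S) or (H). The class $\mathcal F(r)$ shrinks as $r$ grows, and our procedures do not depend on $r$. In each proof we may therefore assume that the relevant ratio $L_1/\log K$ or $L_2/\log K$ is constant. In particular, $1\le nr^2\le\log^4n$ for large $n$.

\subsection{Upper bounds for one-stage and sequential designs}\label{upper}

\begin{theorem}\label{T1}
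Put $Q=\lceil N\log^2n\rceil$ and $\Delta=(1+3\delta)n^{-1}\log^2N$. For all sufficiently small $\delta$, the following one-stage procedures, pilot included, use at most $n$ observations when $n$ is large.
\begin{itemize}
\item[(i)] If $\liminf L_1/\log K>1$, then the basic design $\mathcal D(Q,\Delta)$, with $\hat S$ the family of maximal elements of $\hat S_0$, satisfies $\mathcal R^*\to0$.
\item[(ii)] If $\liminf L_1/\log K>C_s$, then the extrapolated design $\mathcal D(Q,C_s\Delta)$, with $\hat S=\hat S_0$, satisfies $\mathcal R\to0$.
\end{itemize}
\end{theorem}

\begin{proof}
The pilot responses enter only the analysis, so the designs are one-stage. Since $\kappa<1$, the conditions of Lemma \ref{blocks} hold. By (\ref{cost}), the number of observations is at most $n(1+2\delta)/(1+3\delta)+o(n)$.

Consider (i). For $u\in S^*$, put $g=rf_u/\|f_u\|_2\in\mathcal B_{|u|}$. Then $Z(f_u)\ge Z(g)$. Since $r^2/\Delta=O(\log n)$, relations (\ref{sup}) and (\ref{Z}) give $Z(g)\le CNr^2\le Q\Delta$. Hence
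\[
\E\min(Z(f_u)/\Delta,Q)\ge(1-\delta)r^2/\Delta,
\]
and Lemma \ref{blocks}(b) yields
\begin{equation}\label{miss1}
\Prob(u\notin\hat S_0)\le\delta^{1-J}\exp\{\delta-(1-C\delta)L_1\}.
\end{equation}
We have $J=o(\log d)$ and $\log K\asymp\log d$. For small $\delta$, the bound (\ref{miss1}) is thus $o(1/K)$.

Call $u$ \emph{wrong} if $u\in S^*\setminus\hat S_0$, or if $u\in\hat S_0$ and $u$ lies in no active set. By (\ref{miss1}) and Lemma \ref{blocks}(a), the expected number of wrong sets is $o(1)$.

A set $v$ contained in no wrong set is classified correctly. Indeed, if $v\in S^*$, then $v\in\hat S_0$ and no proper superset of $v$ is in $\hat S_0$. If $v$ is a proper subset of an active set, then $\hat S_0$ contains a proper superset of $v$. In the remaining case $v\notin\hat S_0$. The loss is therefore at most $2^s$ times the number of wrong sets, which proves (i).

For (ii), the bound (\ref{miss1}) holds for every $u\in S$ with $L_1/C_s$ in place of $L_1$, and Lemma \ref{blocks}(a) applies to every $u\notin S$.
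\end{proof}

\begin{theorem}\label{T2}
Let $s=1$ and $\liminf L_2/\log K>1$. For all sufficiently small $\delta$, the procedure of Section 2.3 uses at most $n$ observations when $n$ is large, and satisfies $\mathcal R\to0$.
\end{theorem}

\begin{proof}
\emph{Budget.} We have $\sum_lD_l\Prob(\tau\ge\rho^l)\le\E\tau$ and $\sum_{l\le R}D_l=O(\log^4n)$. Since $Q_\nu\ge c\log^{13}n$, cohort $\nu$ uses at most
\[
(1+o(1))\,Q_\nu w_\nu\E\tau=(1+o(1))(\rho-1)\E\tau/\Delta
\]
runs. There are at most $(1+o(1))\log N/\log\rho$ cohorts, so together they use at most $(1+o(1))n/(1+\delta)$ runs. By (\ref{cost}), the pilot and $\mathcal D(Q_*,\Delta_*)$ use $o(n)$.

Fix $j$. Up to a negligible probability, we may assume the conclusion of Lemma \ref{couple}, and also that $|B^x(\rho^R)|\le\frac12\rho^{R/2}\log n$ for all levels $x$.

\emph{Inactive variables.} If $f_j=0$, no final score exceeds $\log n$. A level can be on the list at stage $l$ only if the stopping time $\tau$ of $B^x$ is at least $\rho^l$. By Hoeffding's inequality, the number of such levels exceeds $M_{\nu,l}$ with probability at most $\exp(-2Q_\nu^{1/3})$, which is negligible. Together with Lemma \ref{blocks}(a), this shows that inactive variables contribute $o(1)$ to the risk.

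\emph{Active variables.} Put $g=rf_j/\|f_j\|_2$ and $U=\{x:g(x)^2\le Q_*\Delta_*\}$. Since $r^2/\Delta_*=O(\log n)$, the complement of $U$ has measure $o(1)$. There are two cases.

Suppose first that $\int_Ug^2\ge\delta r^2$. By the Cauchy--Schwarz inequality, $|\int_Ug|=|\int_{U^c}g|=o(r)$. Thus the variance of $g$ under the uniform law on $U$ is at least $(\delta-o(1))r^2$. With probability $1-o(1)$, all $b$ levels of a block fall in $U$, and then $Z(g)\le Q_*\Delta_*$. It follows that
\[
\E\min(Z(f_j)/\Delta_*,Q_*)\ge(1-1/b)(\delta-o(1))\frac{r^2}{\Delta_*}\ge(4-o(1))\frac{nr^2}{\log N}\ge L_2 ,
\]
and Lemma \ref{blocks}(b) applies.

Suppose now that $\int_{U^c}g^2\ge(1-\delta)r^2$. Call a level $x$ of cohort $\nu$ a \emph{hit} if $\theta=\sqrt{w_\nu}f_j(x)$ satisfies $\theta^2\ge1/\log n$ and
\[
|B^x(t)+\theta t|>z_+\sqrt t\qquad\text{for all }t\ge1 .
\]
Unless $j$ overflows, a hit stays on its list to the end, and its final score is at least $\log^{3/2}n-\log n>\log n$ in absolute value. One hit therefore suffices for $j$ to be selected.

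By (\ref{inv}) and $|f_j|\ge|g|$, a level $x$ of cohort $\nu$ is a hit with conditional probability at least $F(\rho^\nu\Delta/g(x)^2)$, where $F(t)=\Prob(T>t)\one\{t\le\log n\}$. The function $F$ is nonincreasing, so for $x\notin U$,
\[
\sum_\nu Q_\nu F\Bigl(\frac{\rho^\nu\Delta}{g(x)^2}\Bigr)\ge\int_{\rho\log^{13}n}^{Q}F\Bigl(\frac{q\Delta}{g(x)^2}\Bigr)dq=(1-o(1))\frac{g(x)^2}{\Delta}\E T .
\]
The last step is uniform in $x$. Indeed, after the substitution $t=q\Delta/g(x)^2$, the lower limit is $O(1/\log n)$ by the definition of $U$, and the upper limit is at least $c\log n$ by (\ref{sup}).

Integrating over $U^c$ and using (\ref{eff}), we see that the expected number of hits is at least $(1-C\delta)L_2$. Distinct levels are hits independently, so the probability of no hit is at most $\exp\{-(1-C\delta)L_2\}$.

In both cases, up to a negligible term,
\begin{equation}\label{miss2}
\Prob(j\text{ is not selected})\le\delta^{1-J}\exp\{\delta-(1-C\delta)L_2\}.
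\end{equation}
For small $\delta$ this is $o(1/K)$.
\end{proof}

\subsection{Lower bounds for one-stage and sequential designs}

Both lower bounds use the same priors and the same reduction to testing.

\emph{The priors.} Choose $v\in C_c^\infty(0,1)$ with $|v|\le1$, $\int v=0$ and $(\int v^2)^s\ge1-\delta$. Let $m=\lfloor N^{(1-\delta/2)/s}\rfloor$. For each cell $\ab\in\{0,\dots,m-1\}^s$, put $v_\ab(\tb)=\prod_{j\le s}v(mt_j-a_j)$. For a scale $y$ in the interval $\mathcal Y=[\delta\log N,(1-\delta)\log N]$, set
\[
h=e^{-y},\qquad \bar r=r/(1-\delta),\qquad A^2=\bar r^2/h .
\]
Under the prior $\pi_y$, let $g=\sum_\ab\theta_\ab v_\ab$, where the $\theta_\ab$ are independent and equal $A$, $-A$, $0$ with probabilities $h/2$, $h/2$, $1-h$.

Since $hm^s\ge cN^{\delta/2}$, it is overwhelmingly likely, uniformly in $y$, that the number of nonzero coefficients lies between $(1-\delta)hm^s$ and $(1+\delta)hm^s$. On this event $r\le\|g\|_2\le2r$, and also $g\in\mathcal B_s$ for large $n$. To see the latter in case (S), note that the Sobolev norm of $g$ is $O(m^\sigma\|g\|_2)$. This holds for integer $\sigma$ because the supports are disjoint, and for other $\sigma$ by interpolation. It tends to zero because $N^{\sigma/s}=n^{1/2}$. In case (H), the H\"older norm is $O(Am^\sigma)$, which tends to zero because $N^{1/2+\sigma/s}=n^{1/2}$.

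Suppose that $g$ is observed $n$ times with standard normal errors, under any design. Put
\[
w_\ab=\sum_iv_\ab(\tb_i)^2,\qquad X_\ab=\sum_iv_\ab(\tb_i)Y_i,\qquad \Lambda_\ab=\cosh(AX_\ab)e^{-A^2w_\ab/2}.
\]
Then $\sum_\ab w_\ab\le n$. Let $\Prob_0$ and $\Prob_y$ be the laws of $\omega$ and the data under $g=0$ and under $g\sim\pi_y$. For sequential as well as one-stage designs,
\begin{equation}\label{LR}
\frac{d\Prob_y}{d\Prob_0}=\prod_\ab\{1+h(\Lambda_\ab-1)\}.
\end{equation}
Each $\Lambda_\ab$ is itself a likelihood ratio, so $\E_0\Lambda_\ab=1$.

\begin{lemma}\label{red}
Let $\pi$ be a mixture of the priors $\pi_y$. Suppose that a sequence of procedures has $\mathcal R=O(1)$ or $\mathcal R^*=O(1)$. Then there are tests of $g=0$, based on $n$ observations and on designs of the same kind, whose type I error is $\alpha=o(1)$ and whose $\pi$-average type II error is $\gamma=O(1/K)$.
\end{lemma}

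\begin{proof}
Let $\pi'$ be $\pi$ conditioned on $\{g\in\mathcal B_s,\ \|g\|_2\ge r\}$. It differs negligibly from $\pi$ in total variation. Form $K$ disjoint groups of $G=\lfloor\binom ds/K\rfloor$ sets of size $s$, and note that $G\to\infty$. Independently draw a uniform set $u_l$ from each group, functions $g_l\sim\pi'$, and a uniform index $i\le K$. Apply the procedure to
\[
f(\tb)=g(\tb_{u_i})+\sum_{l\ne i}g_l(\tb_{u_l}).
\]
One observation of $f$ can be simulated from one observation of $g$. Reject if $u_i\in\hat S$. Here $S=S^*$.

If $g=0$, then given $i$ the set $u_i$ is independent of $\hat S$ and its whole group is inactive. Hence $\alpha=O(1/G)$. If $g\sim\pi'$, then $i$ is independent of $(f,\hat S)$, so the acceptance probability is $O(1/K)$.
\end{proof}

\begin{theorem}\label{T3}
If $\limsup L_1/\log K<1$, then the infima of $\mathcal R$ and of $\mathcal R^*$ over all one-stage procedures tend to infinity.
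\end{theorem}

\begin{proof}
Let $\pi$ be the mixture in which $y$ has density proportional to $y-1$ on $\mathcal Y$. We show that every one-stage test with $\alpha=o(1)$ satisfies
\begin{equation}\label{low1}
\gamma\ge\exp\{-(1+C\delta)L_1-o(1)\}.
\end{equation}
For small $\delta$, this and Lemma \ref{red} rule out bounded risk along any subsequence.

Condition on $\omega$, so that the design is fixed and the $\Lambda_\ab$ are independent under $\Prob_0$. Call a cell \emph{heavy} at scale $y$ if $A^2w_\ab>2(1-\delta)y$, and \emph{light} otherwise. Let $Q(y)$ be the number of heavy cells. The likelihood ratio (\ref{LR}) is at least $(1-h)^{Q(y)}\mathcal L$, where $\mathcal L$ is the product over the light cells.

\emph{Light cells.} For $x\ge-1$,
\[
0\le1+x/2-\sqrt{1+x}\le\tfrac12\min(x^2,|x|)\le\tfrac12|x|^{1+\delta}.
\]
Write $e_\ab=A^2w_\ab$. If $e_\ab\le1$, then $\E_0(\Lambda_\ab-1)^2=\cosh e_\ab-1\le e_\ab$. If $1<e_\ab\le2(1-\delta)y$, then
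\[
h^{1+\delta}\E_0|\Lambda_\ab-1|^{1+\delta}\le2h^{1+\delta}\exp\{\delta(1+\delta)e_\ab/2\}\le2h^{1+\delta^3}.
\]
In both cases $1-\E_0\sqrt{1+h(\Lambda_\ab-1)}\le e_\ab h^{1+\delta^3}$. Therefore
\[
1-\E_0\sqrt{\mathcal L}\le h^{\delta^3}n\bar r^2\le N^{-\delta^4}n\bar r^2\to0 .
\]
As $\E_0\mathcal L=1$, it follows that $\E_0|\mathcal L-1|\to0$, uniformly in $y$ and in the design. Thus
\begin{equation}\label{acc}
\Prob_y(\text{accept}\mid\omega)\ge(1-h)^{Q(y)}\bigl\{\Prob_0(\text{accept}\mid\omega)-o(1)\bigr\}_+ .
\end{equation}

\emph{Heavy cells.} A cell is heavy when $w_\ab>\psi(y):=2(1-\delta)ye^{-y}/\bar r^2$. The function $\psi$ decreases on $\mathcal Y$, so
\[
\frac{2(1-\delta)}{\bar r^2}\int_{\mathcal Y}hQ(y)(y-1)\,dy=\int_{\mathcal Y}Q(y)|\psi'(y)|\,dy\le\sum_\ab w_\ab\le n .
\]
Moreover, $2\int_{\mathcal Y}(y-1)\,dy\sim(1-2\delta)\log^2N$. The mean of $hQ(y)$ under the mixing density is hence at most $(1+C\delta)L_1$, for every design. By Jensen's inequality and $h\le N^{-\delta}$, the mean of $(1-h)^{Q(y)}$ is at least $\exp\{-(1+C\delta)L_1\}$. Averaging (\ref{acc}) over $y$ and then over $\omega$ proves (\ref{low1}).
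\end{proof}

The sequential bound needs a function that limits the evidence gained per observation, at all scales simultaneously. Let $V$ be even, equal to zero on $[-1,1]$, and given for $z>1$ by
\[
V(z)=(z^2-1)\int_1^z\frac{1-x\varphi(x)/\varphi(1)}{\varphi(x)(x^2-1)^2}\,dx .
\]
Put $W(t,x)=tV(x/\sqrt t)$ for $t>0$, and $W(0,0)=0$.

\begin{lemma}\label{pot}
We have $V\ge0$, and $V(z)\sim1/(z^3\varphi(z))$ as $z\to\infty$. For every sequential design,
\[
\E_0\sum_\ab W(w_\ab,X_\ab)\le\lambda n .
\]
\end{lemma}

\begin{proof}
The function $x\varphi(x)$ is largest at $x=1$. The integrand is therefore nonnegative and extends smoothly to $x=1$. It follows that $V\ge0$ and that $V$ has a locally Lipschitz derivative. L'H\^opital's rule gives the asymptotic formula, which implies $\int V\varphi<\infty$.

The polynomial $P(z)=z^2-1$ solves $P''-zP'+2P=0$. For $z>1$ we thus have
\[
P\varphi\,(V''-zV'+2V)=\{\varphi P^2(V/P)'\}'=\{1-z\varphi(z)/\varphi(1)\}'=2\lambda P\varphi .
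\]
Consequently $(\partial_t+\frac12\partial_x^2)W=\lambda\one\{|x|>\sqrt t\}$ off the curves $|x|=\sqrt t$. It\^o's formula applies, since $V'$ is locally Lipschitz. With localization and Fatou's lemma, it gives
\[
\E W(t+t',x+B(t'))\le W(t,x)+\lambda t'\qquad(t>0,\ t'\ge0).
\]
The inequality also holds at $(t,x)=(0,0)$, because $\E W(t,B(t))=t\int V\varphi\to0$ as $t\to0$.

Under $\Prob_0$, observation $i$ changes at most one pair $(w_\ab,X_\ab)$. It adds $(\theta^2,\theta\xi_i)$, where $\theta=v_\ab(\tb_i)$ is determined by the past and $|\theta|\le1$. The expected sum therefore grows by at most $\lambda$ at each step.
\end{proof}

\begin{theorem}\label{T4}
Let $s\ge1$. If $\limsup L_2/\log K<1$, then the infima of $\mathcal R$ and of $\mathcal R^*$ over all sequential procedures tend to infinity.
\end{theorem}

\begin{proof}
Let $\pi$ be the mixture with $y$ uniform on $\mathcal Y$. By Lemma \ref{red}, it suffices to show that every sequential test with $\alpha=o(1)$ satisfies
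\begin{equation}\label{low2}
\gamma\ge\exp\{-(1+C\delta)L_2-o(1)\}.
\end{equation}

By (\ref{LR}) and $\E_0\Lambda_\ab=1$, the Kullback--Leibler divergence is
\[
\mathrm{KL}(\Prob_0,\Prob_y)=\E_0\sum_\ab\Phi(\Lambda_\ab),\qquad \Phi(x)=h(x-1)-\log\{1+h(x-1)\}.
\]
Fix $M\ge e$. For $x\ge M$ we have $\Phi(x)\le hx$. For $0<x<M$ and $h\le1/2$,
\[
\Phi(x)\le h^2(x-1)^2\le2M^2h^2(x-1-\log x).
\]
Also $\E_0\sum_\ab(\Lambda_\ab-1-\log\Lambda_\ab)\le A^2n/2$, because $\cosh\ge1$. Hence
\begin{equation}\label{KL}
\mathrm{KL}(\Prob_0,\Prob_y)\le\E_0\sum_\ab h\Lambda_\ab\one\{\Lambda_\ab\ge M\}+M^2hn\bar r^2 .
\end{equation}
The last term is $o(1)$, uniformly in $y$.

We integrate the main term over $y$. Cells with $w_\ab=0$ contribute nothing. For another cell, put $z=|X_\ab|/\sqrt{w_\ab}$ and substitute $x=A\sqrt{w_\ab}$. Since $h\,dy=2\bar r^2A^{-3}dA$,
\[
\int_{\mathcal Y}h\Lambda_\ab\one\{\Lambda_\ab\ge M\}\,dy\le\bar r^2w_\ab\,G_M(z),
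\]
where
\[
G_M(z)=\int_0^\infty2\cosh(xz)e^{-x^2/2}\,\one\{\cosh(xz)e^{-x^2/2}\ge M\}\,\frac{dx}{x^3}.
\]
The indicator forces $z^2\ge2\log M$ and $x\ge1/z$. By Laplace's method,
\[
G_M(z)\le\int_{1/z}^\infty(e^{xz}+1)e^{-x^2/2}\,\frac{dx}{x^3}\sim\frac1{z^3\varphi(z)}\qquad(z\to\infty).
\]
In view of Lemma \ref{pot}, we can choose $M=M(\delta)$ so large that $G_M\le(1+\delta)V$ on $[0,\infty)$. Then (\ref{KL}) and Lemma \ref{pot} give
\[
\frac1{|\mathcal Y|}\int_{\mathcal Y}\mathrm{KL}(\Prob_0,\Prob_y)\,dy\le\frac{(1+\delta)\lambda n\bar r^2}{(1-2\delta)\log N}+o(1)\le(1+C\delta)L_2+o(1).
\]
By convexity, the same bound holds for the divergence of $\Prob_0$ from the mixture. By the data processing inequality, that divergence is at least
\[
(1-\alpha)\log\frac{1-\alpha}{\gamma}+\alpha\log\alpha=(1-\alpha)\log\frac1\gamma-o(1).
\]
This proves (\ref{low2}).
\end{proof}

\section{Discussion}

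\emph{The role of randomization.} No deterministic one-stage design improves the power of $n$ in (\ref{wn}). To see this, use the cells of Section 3.2 with $m=\lfloor cr^{-1/\sigma}\rfloor$. At least half of them have $w_\ab\le2n/m^s$. Give these cells independent symmetric coefficients $\pm2r$, and the others zero. For small $c$, the resulting function lies in $\mathcal B_s$ and has norm at least $r$. The second moment of the likelihood ratio is at most $\exp(Cn^2r^4m^{-s})$. It tends to one if $r^2=o(n^{-4\sigma/(4\sigma+s)})$, and then even a single active term cannot be detected.

\emph{The role of sparsity.} The white noise boundary contains the factor $1+\sqrt{1-\beta}$, in which the first term pays for excluding the inactive sets. In (\ref{b1}) and (\ref{b2}) only $1-\beta$ appears. A successful design meets points at which the evidence for a component is very strong, so false selections cost nothing to first order. The limiting event is that the design meets no such points for one of the $K$ active components.

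\emph{Detection.} The proofs also settle the design version of the classical problem of testing $g=0$ against $g\in\mathcal B_s$, $\|g\|_2\ge r$, from $n$ noisy evaluations. Consider sequences of designs and tests whose type I error tends to zero. Let $\gamma_1$ be the infimum, over one-stage sequences, of the upper limit of the maximum type II error. Define $\gamma_2$ likewise for sequential ones.

\begin{corollary}
Let $s\ge1$ and $\sigma$ be fixed, with (S) or (H). For $i=1,2$, if $L_i\to L\in(0,\infty)$, then $\gamma_i=e^{-L}$.
\end{corollary}

\begin{proof}
Inequalities (\ref{low1}) and (\ref{low2}) require only $1\le nr^2\le\log^4n$. Letting $\delta\to0$ gives $\gamma_i\ge e^{-L}$.

For the converse take $d=s$ and $K=1$, so that $J=1$ for large $n$. The bounds on false selection and the bounds (\ref{miss1}) and (\ref{miss2}) did not use $d\to\infty$. This covers $i=1$. For $i=2$, treat $\tb$ as a single variable whose levels are uniform points of $[0,1]^s$. The analysis of the sequential procedure uses only Lemma \ref{pilot}, relation (\ref{sup}), and the fact that the function is bounded with mean zero. It therefore applies unchanged. Let $\delta\to0$.
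\end{proof}

The limit $e^{-L}$ is the probability that a Poisson variable with mean $L$ vanishes. It takes the place of the Gaussian error probabilities of the white noise theory (Ingster and Suslina (2003)).

\section{Concluding remarks}

For fixed interaction order and under (\ref{A}), the nonparametric rate of exact selection is a consequence of the even allocation of observations. Randomized replication removes it at every H\"older smoothness. In additive models, $O(\log\log n)$ rounds of feedback save a further factor of order $\log n$, and further feedback does not improve the constant. These statements are asymptotic, and the tuning was chosen for the proofs rather than for moderate samples.

Three questions remain open. The first is the sharp one-stage constant for all of $S$ when active sets are nested, which we have determined only within the factor $C_s$. The second is the sequential selection boundary for $s\ge2$. There the promising points of overlapping sets compete for the same coordinates, so the tests of Section 2.3 cannot simply be run in parallel. The third is what happens when $s$ grows or when (\ref{A}) fails. The exponent in (\ref{A}) comes from the simple pilot estimator, and we do not claim that it is optimal.

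\section*{References}
\small
\begin{list}{}{\setlength{\leftmargin}{1.5em}\setlength{\itemindent}{-1.5em}\setlength{\itemsep}{0pt}}
\item Breiman, L. (1967). First exit times from a square root boundary. \emph{Proc. Fifth Berkeley Symp. Math. Statist. Probab.}, Vol. II.
\item Butucea, C. and Stepanova, N. (2017). Adaptive variable selection in nonparametric sparse additive models. \emph{Electron. J. Stat.} 11.
\item Castro, R. (2014). Adaptive sensing performance lower bounds for sparse signal detection and support estimation. \emph{Bernoulli} 20.
\item Castro, R., Willett, R. and Nowak, R. (2005). Faster rates in regression via active learning. \emph{Adv. Neural Inf. Process. Syst.} 18.
\item Comminges, L. and Dalalyan, A. (2012). Tight conditions for consistency of variable selection in the context of high dimensionality. \emph{Ann. Statist.} 40.
\item Donoho, D. and Jin, J. (2004). Higher criticism for detecting sparse heterogeneous mixtures. \emph{Ann. Statist.} 32.
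\item Goldreich, O. (2017). \emph{Introduction to Property Testing}. Cambridge University Press.
\item Haupt, J., Castro, R. and Nowak, R. (2011). Distilled sensing: adaptive sampling for sparse detection and estimation. \emph{IEEE Trans. Inform. Theory} 57.
\item Hoeffding, W. (1963). Probability inequalities for sums of bounded random variables. \emph{J. Amer. Statist. Assoc.} 58.
\item Ingster, Yu. (1997). Some problems of hypothesis testing leading to infinitely divisible distributions. \emph{Math. Methods Statist.} 6.
\item Ingster, Yu. and Stepanova, N. (2014). Adaptive variable selection in nonparametric sparse regression. \emph{J. Math. Sci.} 199.
\item Ingster, Yu. and Suslina, I. (2003). \emph{Nonparametric Goodness-of-Fit Testing Under Gaussian Models}. Springer.
\item Jamieson, K., Haas, D. and Recht, B. (2016). The power of adaptivity in identifying statistical alternatives. \emph{Adv. Neural Inf. Process. Syst.} 29.
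\item Levin, L. (1987). One way functions and pseudorandom generators. \emph{Combinatorica} 7.
\item Liu, R. and Owen, A. (2006). Estimating mean dimensionality of analysis of variance decompositions. \emph{J. Amer. Statist. Assoc.} 101.
\item Robbins, H. and Siegmund, D. (1970). Boundary crossing probabilities for the Wiener process and sample sums. \emph{Ann. Math. Statist.} 41.
\item Shepp, L. (1967). A first passage problem for the Wiener process. \emph{Ann. Math. Statist.} 38.
\item Stepanova, N. and Turcicova, M. (2024). Adaptive exact recovery in sparse nonparametric models. arXiv preprint.
\item Stepanova, N. and Turcicova, M. (2025). Exact variable selection in sparse nonparametric models. \emph{Electron. J. Stat.} 19.
\item Tyagi, H. and Vyb\'{\i}ral, J. (2019). Learning general sparse additive models from point queries in high dimensions. \emph{Constr. Approx.} 50.
\item Wahl, M. (2014). Variable selection in high-dimensional additive models based on norms of projections. arXiv:1406.0052.
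\item Wiens, D. (1991). Designs for approximately linear regression: two optimality properties of uniform designs. \emph{Statist. Probab. Lett.} 12.
\end{list}

\end{document}
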